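# Richardson extrapolation for spectral Poisson solvers on the square and cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corner and edge singularities generically limit spectral methods for Poisson's equation on a square or cube to algebraic convergence. For the Legendre–Galerkin method with zero Dirichlet conditions and a right-hand side that is analytic on the closed domain, we show that geometric convergence is recovered by a linear combination of the unmodified solutions at sufficiently widely spaced degrees. The convergence holds for integrals against analytic functions and, after filtering, uniformly on compact sets that avoid the corners of the square or the edges of the cube. The weights are explicit but grow exponentially. A second set of weights has absolute sum at most 2 and gives root-exponential convergence, using a constant multiple of the unknowns of one solve. Both results rest on a complete expansion of the Galerkin error, valid in every dimension $d\ge2$, whose remainder is bounded uniformly in the order. We also find its leading coefficient in closed form in terms of $\Gamma(1/4)$.

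## 1. Introduction

Let $u$ solve the Dirichlet problem

$$-\Delta u=f\quad\text{in }\Omega=(-1,1)^d,\qquad u=0\quad\text{on }\partial\Omega,\qquad d\ge2. \tag{1.1}$$

For $n\ge3$, let $u_n$ be its Galerkin approximation from the polynomials of degree less than $n$ in each variable that vanish on $\partial\Omega$ [20]. Fortunato and Townsend [6] showed that the alternating direction implicit (ADI) method computes $u_n$ on the square in $\mathcal O(n^2\log n\log(1/\epsilon))$ operations to a tolerance $\epsilon$, and they extended the solver to the cube. (They match $C^{(3/2)}$ coefficients. This makes the residual orthogonal to their trial functions, so their solution is $u_n$.)

Even for $f=1$, the solution is singular on the *ridge* $\mathcal R$, by which we mean the union of the faces of $\Omega$ of codimension two. This is the set of corners of a square or edges of a cube. As a result, $u_n$ converges only algebraically. Fortunato and Townsend accept this rate and argue that a fast solver makes it affordable. But a fast solver also makes many different degrees affordable, which suggests a question:

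> Can a linear combination of $u_3,\dots,u_N$ converge geometrically in $N$?

In the energy norm it cannot, because $u_N$ is already the best approximation. For integrals and point values it can. Suppose that $f$ and $g$ are analytic on $\overline\Omega$, and set

$$U_N=\sum_{j=1}^K\frac{(-1)^{K-j}j^K}{j!\,(K-j)!}\,u_{\sigma j},\qquad N=\sigma K, \tag{1.2}$$

where $\sigma$ is a fixed even integer that is large enough for the regions of analyticity of $f$ and $g$. We prove that $\int_\Omega(u-U_N)g=\mathcal O(e^{-cN})$. A filtered version of $U_N$ converges geometrically on every compact subset of $\overline\Omega\setminus\mathcal R$. With other degrees and weights the rate is $e^{-c\sqrt N}$, the weights have absolute sum at most 2, and all the solves together have fewer than $4N^d$ unknowns (see Theorem 4.2).

The reason is that for smooth $f$ and $g$ the error has an expansion in integer powers, without logarithms (see Theorem 3.1):

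$$\int_\Omega(u-u_n)g\ \sim\ \sum_{k\ge8}c_k\eta_n^k,\qquad \eta_n=\frac{(-1)^n}{n},\qquad c_8=\frac{\Gamma(1/4)^8}{80\pi^3}\int_{\mathcal R}fg. \tag{1.3}$$

The last integral uses $(d-2)$-dimensional measure, so on the square it is a sum over four corners. For analytic data, the remainder after the terms $k<K$ is at most $(CK/n)^K$ for *all* $K\ge1$ and $n\ge3$. This uniformity allows the order of extrapolation to grow in proportion to the degree.

The usual ways to obtain fast convergence near singularities change the approximation space. One can add singular functions, cluster poles [7], or grade a mesh. Graded $hp$ methods with $\mathcal N$ unknowns have energy errors $\exp(-c\mathcal N^{1/3})$ on polygons [10] and $\exp(-c\mathcal N^{1/5})$ on polyhedra [19], and an ADI solver for $hp$ discretizations on rectangles is given in [12]. Counting the unknowns of all its solves, (1.2) has error $\exp(-c\mathcal N^{1/(d+1)})$. The exponent is $1/4$ on the cube, although our measure of error is weaker than the energy norm.

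For the unmodified method in two dimensions, the algebraic rate was determined by Babuška and Suri [3], and Babuška and Guo proved matching lower bounds [2]. Extrapolating the energy from an assumed leading term is common practice [22]. In one dimension, exact leading terms are known [9, 13]. The closest precedents for (1.3) are the complete expansions of Verlinden [23] and Sidi [21] for Gauss–Legendre quadrature of functions with endpoint singularities. Extrapolation in the mesh width on domains with corners is studied in [4]. We know of no earlier complete expansion in the degree for a multidimensional spectral method with singularities, nor of a proof that extrapolating such a method converges geometrically.

Section 2 isolates the property that extrapolation needs. In section 3 we prove it for (1.1) and compute $c_8$. Section 4 assembles the solvers, and section 5 treats other boxes and boundary data.

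Throughout, $f$ and $g$ are real, $(v,g)=\int_\Omega vg$, and $P_j$ is the Legendre polynomial with $P_j(1)=1$. The positive constants $C$ and $c$ may change from line to line. In section 3 they depend only on $d$ unless we say otherwise.

## 2. Richardson extrapolation in the degree

Let $(e_n)_{n\ge3}$ be a sequence of errors and let $K\ge1$. We need one property, which involves two constants $A$ and $\Lambda$.

> **P.** *There are numbers $c_1,\dots,c_{K-1}$ such that $\big|e_n-\sum_{k=1}^{K-1}c_k\eta_n^k\big|\le A(\Lambda K/n)^K$ for all $n\ge3$.*

### 2.1. Equally spaced degrees

The weights in (1.2) are the classical ones for extrapolation in $1/n$ [18].

**Theorem 2.1.** *Let $\sigma\ge4$ be even and $\omega_j=(-1)^{K-j}j^K/(j!(K-j)!)$. Then $\sum_{j=1}^K\omega_j=1$ and $\sum_{j=1}^K|\omega_j|\le(2e)^K$. If P holds, then*

$$\Big|\sum_{j=1}^K\omega_je_{\sigma j}\Big|\le A\,(2e\Lambda/\sigma)^K .$$

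*Proof.* For $0\le k<K$, the sum $\sum_j\omega_jj^{-k}$ is the $K$th forward difference of $x^{K-k}/K!$ at $0$. It is therefore $1$ for $k=0$ and $0$ otherwise. Since $\eta_{\sigma j}=1/(\sigma j)$, only the remainders in P contribute. Both bounds now follow from $\sum_j|\omega_j|j^{-K}\le2^K/K!\le(2e/K)^K$. ∎

### 2.2. Bounded weights

The points $\eta_n$ lie on both sides of $0$, so we can also place them nearly uniformly around $0$.

**Theorem 2.2.** *Let $J=100K$ and $N\ge12J^2$. For $1\le j\le J$, set $n_j=2\lfloor N/(2j)\rfloor$ and $n_{-j}=n_j-1$. Then $\sum_jn_j^d<4N^d$. There are weights $\tilde\omega_j$, $1\le|j|\le J$, that depend only on $N$ and $K$ and satisfy $\sum_j\tilde\omega_j=1$ and $\sum_j|\tilde\omega_j|\le2$, such that P implies*

$$\Big|\sum_j\tilde\omega_je_{n_j}\Big|\le2A\,(200\Lambda K^2/N)^K .$$

*Proof.* We have $N/|j|-3<n_j\le N/|j|$. This gives the first claim and $n_j\ge N/(2J)$. It also shows that $x_j=N\eta_{n_j}$ has the sign of $j$ and that $|j|\le|x_j|\le|j|+1/3$.

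Let $p$ be a real polynomial of degree less than $K$ with $|p(x_j)|\le1$ for all $j$. We claim that $|p(0)|\le2$. Lagrange interpolation at $x_{100},x_{200},\dots,x_{100K}$ gives

$$|p(x)|\le\frac{(2\cdot201K/99)^{K-1}}{(K-1)!}\le e^{3K},\qquad |x|\le J.$$

Hence $R(x)=p(x)(1-x^2/J^2)^{12K}$ satisfies $|R|\le1$ for $J/2\le|x|\le J$. Let $\|R\|$ be its maximum modulus on $[-J,J]$. If $\|R\|>1$, then the maximum is attained in $(-J/2,J/2)$, within $4/3$ of a node. Since $\deg R\le25K$, Bernstein's inequality gives $|R'|\le25K\|R\|/(0.8J)$ for $|x|\le0.6J$. Thus $\|R\|\le1+\|R\|/2$, and the claim follows.

By linear programming duality, there are weights with $\sum_j|\tilde\omega_j|\le2$ and $\sum_j\tilde\omega_jp(x_j)=p(0)$ for every $p$ of degree less than $K$. They sum to $1$ and annihilate $\eta,\dots,\eta^{K-1}$. Each remainder in P is at most $A(2\Lambda KJ/N)^K$. ∎

## 3. An error expansion on the square and cube

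Write $f=\sum_{\mathbf i}\hat f_{\mathbf i}P_{i_1}(x_1)\cdots P_{i_d}(x_d)$ and $|\mathbf i|=\max_\mu i_\mu$, and define

$$M_K(f)=\sum_{\mathbf i}|\hat f_{\mathbf i}|\,(1+|\mathbf i|/K)^K .$$

This is finite for $f\in C^\infty(\overline\Omega)$. If $f$ is analytic on $\overline\Omega$, then its coefficients decay geometrically, and for some $0<\beta\le1$ we have

$$M_K(f)\le\beta^{-K}\sum_{\mathbf i}|\hat f_{\mathbf i}|e^{\beta|\mathbf i|}<\infty . \tag{3.1}$$

**Theorem 3.1.** *For each $d\ge2$ there is a constant $\Lambda_d$ with the following property. For $f,g\in C^\infty(\overline\Omega)$ there are numbers $c_8,c_9,\dots$ such that*

$$\Big|(u-u_n,g)-\sum_{8\le k<K}c_k\eta_n^k\Big|\le M_K(f)M_K(g)\Big(\frac{\Lambda_dK}{n}\Big)^K,\qquad K\ge1,\ n\ge3. \tag{3.2}$$

*The coefficient $c_8$ is given by (1.3). In particular,*

$$\lim_{n\to\infty}n^4\|\nabla(u-u_n)\|_{L^2(\Omega)}=\frac{\Gamma(1/4)^4}{\sqrt{80\pi^3}}\,\|f\|_{L^2(\mathcal R)} . \tag{3.3}$$

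The proof occupies the rest of this section. We write the one-dimensional Galerkin resolvent in a form in which $\eta_n$ can be replaced by a complex variable, and expand it using Cauchy's estimates. The heat semigroup then carries the expansion to $d$ dimensions.

### 3.1. The one-dimensional resolvent

Let $\phi$ and $\psi$ be Legendre polynomials of degree less than $L$ with the same parity $\varepsilon$, where $\varepsilon=1$ means even and $\varepsilon=-1$ means odd. Let $V_n$ be the space of polynomials of degree less than $n$ that vanish at $\pm1$. For $z$ in the sector $\Sigma=\{z\ne0:|\arg z|\le\pi/3\}$, put $w=1/z$ and

$$B(v,\chi)=\int_{-1}^1(v'\chi'+z^2v\chi)\,dx .$$

Multiplying by $e^{-i\arg z}$ and taking real parts shows that

$$|B(v,\bar v)|\ge\tfrac12\big(\|v'\|^2+|z|^2\|v\|^2\big). \tag{3.4}$$

Let $v$ solve $z^2v-v''=\phi$ with $v(\pm1)=0$, and let $v_n\in V_n$ be its Galerkin approximation. Define

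$$G(z)=z^2\int v\psi,\qquad G_n(z)=z^2\int v_n\psi .$$

Since $|z^2/(z^2+\lambda)|\le2/\sqrt3$ for $\lambda>0$, the spectral theorem gives $|G|,|G_n|\le3$ on $\Sigma$.

Let $m\in\{n-1,n\}$ be determined by $(-1)^m=-\varepsilon$. In both cases

$$m(m+1)\eta_n^2=1-\varepsilon\eta_n, \tag{3.5}$$

which explains the sign in the definition of $\eta_n$. We use the Bessel polynomial $y_m(w)=\sum_kP_m^{(k)}(1)w^k$ and the finite sums

$$a=\sum_kw^{2k}\phi^{(2k)},\qquad b=\sum_kw^{2k}\psi^{(2k)}.$$

From these we form two polynomials in $w$ that do not depend on $n$:

$$\alpha(w)=a(1)b(1),\qquad \Pi(w)=\int a\psi+2w^2a(1)b'(1)-2w\alpha(w).$$

For $j<L$ we have $|P_j^{(k)}|\le P_j^{(k)}(1)\le(L^2/2)^k/k!$ on $[-1,1]$. Hence, for complex $w$,

$$|\alpha(w)|\le e^{L^2|w|},\qquad|\Pi(w)|\le6e^{L^2|w|},\qquad|w|\le1. \tag{3.6}$$

The next lemma is a form of the known connection between polynomial Galerkin methods and Padé approximation [1, 5].

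**Lemma 3.2.** *Let $n\ge L$, $z\in\Sigma$, and $y_m(w)\neq0$. With $q=-\varepsilon e^{-2z}$ and $Q=y_m(-w)/y_m(w)$,*

$$G=\Pi-4w\alpha\,\frac{q}{1-q},\qquad G_n=\Pi-4w\alpha\,\frac{Q}{1-Q}.$$

*Proof.* The polynomial $h=\sum_kw^{2k+1}P_m^{(2k+1)}$ has degree $m-1$ and parity $\varepsilon$, and $z^2h-h''=zP_m'$. If $\deg\chi\le m$, then integration by parts and $\int P_m\chi'=0$ give

$$B(h,\chi)=\big[(h'+zP_m)\chi\big]_{-1}^1 .$$

So $B(h,\cdot)$ vanishes on $V_n$, and (3.4) forces $h(1)\ne0$. Now $h(1)$ is the odd part of $y_m(w)$, and $h'(1)+z$ is $z$ times its even part. Therefore $H=h/h(1)$ satisfies $B(H,H)=2z(1+Q)/(1-Q)$.

Since $z^2a-a''=z^2\phi$, we have $z^2v_n=a-a(1)H$. Since $b-b(1)H\in V_n$, we also have

$$z^2\int\psi H=\int(z^2b-b'')H=b(1)B(H,H)-2b'(1).$$

Combining these identities gives $G_n$. For $G$, repeat the argument with $H=\cosh zx/\cosh z$ or $H=\sinh zx/\sinh z$, for which $B(H,H)=2z(1+q)/(1-q)$. ∎

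Two classical identities describe how $Q$ depends on $m$. The first is the product formula [16, §10.49(iv)]

$$Y(w):=y_m(w)y_m(-w)=\sum_{k\ge0}\binom{2k}{k}\Big(-\frac{w^2}{4}\Big)^k\prod_{l=0}^{k-1}\big(m(m+1)-l(l+1)\big), \tag{3.7}$$

which terminates at $k=m$. For the second, the functions $e^{-z}y_m(1/z)$ and $e^zy_m(-1/z)$ solve $U''=(1+m(m+1)/z^2)U$, and their Wronskian is $2$. Thus $\frac{d}{dz}\log(e^{2z}Q)=2/Y$. If $Y$ has no zero on the segment $[0,w]$, it follows that

$$Q=\exp\Big(-2\int_0^w\frac{1/Y(s)-1}{s^2}\,ds\Big). \tag{3.8}$$

We use these formulas when $|z|$ exceeds a large multiple of $n$. For smaller $|z|$, the Galerkin error is negligible by the following lemma, which is proved in Appendix A.

**Lemma 3.3.** *For each $M>0$ there are $C,c>0$, depending only on $M$, such that $|G(z)-G_n(z)|\le C|z|^2e^{-cn}$ whenever $z\in\Sigma$, $|z|\le Mn$, and $L\le n/4$.*

### 3.2. Regular sequences

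Given $L\ge1$, call a sequence $F=(F_n)_{n\ge3}$ *regular with amplitude $A$* if there are coefficients $[F]_k$ such that

$$R_K(F):=F_n-\sum_{k<K}[F]_k\eta_n^k\quad\text{satisfies}\quad|R_K(F)|\le A\Big(\frac{C(K+L)}{n}\Big)^K$$

for all $K\ge0$ and $n\ge3$. The constant $C$ must be independent of $L$ and of the variables $W$ and $\tau$ used below. Letting $n\to\infty$ shows that $|[F]_k|\le A(C(k+L))^k$. We use three rules.

1. Sums of regular sequences are regular. So are their integrals over a parameter, if the amplitude is integrable.
2. Products are regular, with the amplitudes multiplied and $C$ doubled. This follows from $R_K(F\tilde F)=\sum_{k<K}[F]_k\eta_n^kR_{K-k}(\tilde F)+R_K(F)\tilde F_n$ and $K+1\le2^K$.
3. If $|F_n|\le C$ for all $n$ and $|F_n|\le Ce^{-cn}$ for $n\ge CL$, then $F$ is regular with amplitude $C$ and zero coefficients. This follows from $e^{-x}\le(K/x)^K$.

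**Lemma 3.4.** *Let $X\ge0$, $\gamma,\delta\in(0,1]$, and $r_K=\gamma/(K+L+X)$. Suppose that $|F_n|\le A$ for all $n$. Suppose also that for each $K\ge1$ there is a function $\Phi_K$, analytic and bounded by $A$ on $|\eta|\le r_K$, such that $\Phi_{K+1}-\Phi_K=\mathcal O(\eta^K)$ as $\eta\to0$ and*

$$|F_n-\Phi_K(\eta_n)|\le A(|\eta_n|/r_K)^K\quad\text{whenever }|\eta_n|\le r_K .$$

*Then $F$ is regular with amplitude $3Ae^{\delta X}$ and constant $2/(\gamma\delta)$. For $k<K$, the number $[F]_k$ is the $k$th Taylor coefficient of $\Phi_K$.*

*Proof.* These Taylor coefficients do not depend on $K>k$, and we take them as $[F]_k$. The case $K=0$ is assumed. For $K\ge1$, put $x=|\eta_n|/r_K$ and apply Cauchy's estimates to $\Phi_K$. If $x\le1/2$, then $|R_K(F)|\le Ax^K+2Ax^K$. If $x>1/2$, then $|R_K(F)|\le A+A\sum_{k<K}x^k\le3A(2x)^K$. Finally,

$$(K+L+X)^K\le(K+L)^K(1+X/K)^K\le\big((K+L)/\delta\big)^Ke^{\delta X}.\qquad∎$$

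### 3.3. Expanding the resolvent

Polynomials of degree $n$ resolve distances of order $n^{-2}$ from an endpoint. We therefore fix $W\in\Sigma$ and take $z=n^2/W$, so that $w=\eta_n^2W$.

**Lemma 3.5.** *(a) For each $\delta\in(0,1]$, the sequence $G(n^2/W)$ is regular with amplitude $Ce^{2\delta|W|}$ and a constant that depends on $\delta$. Its expansion begins $\int\phi\psi-2W\eta^2+\mathcal O(\eta^4)$.*

*(b) There is an absolute constant $\gamma\in(0,1/7]$ such that*

$$F_n(W)=\begin{cases}(G-G_n)(n^2/W),&L+|W|\le\gamma n,\\0,&\text{otherwise}\end{cases}$$

*is regular with amplitude $Ce^{-|W|/8}$. Its coefficients are polynomials in $W$ and $1/(e^W-1)$, and*

$$[F]_0=[F]_1=0,\qquad[F]_2=\frac{4W}{e^W-1}.$$

*Proof.* In both parts we apply Lemma 3.4 with $X=|W|$. If $|\eta|\le\gamma/(L+|W|)$ and $w=\eta^2W$, then

$$|\eta W|\le\gamma,\qquad|w|\le\gamma|\eta|\le1,\qquad L^2|w|\le\gamma^2|W|. \tag{3.9}$$

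(a) Take $\gamma=\sqrt\delta$ and $\Phi_K(\eta)=\Pi(\eta^2W)$. By (3.6) and (3.9), $|\Phi_K|\le6e^{\delta|W|}$. If $|\eta_n|\le r_K$, then $|z|\ge n$, and so

$$|q|\le e^{-|z|}\le e^{-n}\le(|\eta_n|/r_K)^K .$$

Lemma 3.2 and $|G|\le3$ supply the remaining hypotheses, with $A=Ce^{\delta|W|}$.

(b) For complex $\eta$ and $K\ge1$, define

$$Y_K(\eta,V)=\sum_{k=0}^K\binom{2k}{k}\Big(-\frac{\eta^2V^2}{4}\Big)^k\prod_{l=0}^{k-1}\big(1-\varepsilon\eta-l(l+1)\eta^2\big),$$

$$\Theta_K(\eta)=2\int_0^W\frac{1/Y_K(\eta,V)-1}{\eta^2V^2}\,dV,\qquad\Phi_K(\eta)=\frac{4\eta^2W\alpha(\eta^2W)}{e^{\Theta_K(\eta)}-1}.$$

We consider two situations:

- $K$ is finite and $|\eta|\le r_K$;
- $K=\infty$, $\eta=\eta_n$, and $L+|W|\le\gamma n$.

In the second, (3.5) and (3.7) show that $Y_\infty(\eta_n,V)=Y(\eta_n^2V)$, and the factors with $l<m$ lie in $(0,4/3]$. In the first, every factor has modulus at most $1+\gamma+\gamma^2\le2$. In both, the $k$th term of $Y_K$ is therefore at most $(2|\eta V|^2)^k$ in modulus. By (3.9), for $V\in[0,W]$,

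$$Y_K=1-\tfrac12\eta^2V^2(1+\mathcal O(\gamma)),\qquad\Theta_K=W(1+\mathcal O(\gamma)),$$

with absolute constants. Fix $\gamma\le1/7$ so small that $|Y_K-1|\le1/2$ and $|\Theta_K-W|\le|W|/4$.

On the disk $|\Theta-W|\le|W|/4$ we have $\operatorname{Re}\Theta\ge|W|/4$, and hence

$$\Big|\frac{W}{e^\Theta-1}\Big|+\Big|W^2\frac{d}{d\Theta}\frac1{e^\Theta-1}\Big|\le Ce^{-|W|/5}. \tag{3.10}$$

Also $|\alpha|\le e^{|W|/49}$. Thus $|\Phi_K|\le Ce^{-|W|/6}$ in both situations. For finite $K$, the function $\Phi_K$ is analytic because $\eta^2V^2$ divides $Y_K-1$, and $\Phi_{K+1}-\Phi_K=\mathcal O(\eta^{2K})$.

If $L+|W|\le\gamma n$, then Lemma 3.2 and (3.8) give

$$F_n=\Phi_\infty(\eta_n)-4w\alpha\,\frac q{1-q}.$$

Here $|z|\ge n/\gamma\ge n+|W|$, so the last term is at most $Ce^{-n}e^{-|W|/6}$ in modulus. In particular, $|F_n|\le Ce^{-|W|/6}$ for all $n$.

If $|\eta_n|\le r_K$, then $|Y_\infty-Y_K|\le2(2|\eta_nV|^2)^{K+1}$, and so

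$$|\Theta_\infty-\Theta_K|\le C|W|\,|\eta_nW|^K\le C|W|(|\eta_n|/r_K)^K .$$

Together with (3.10) and $e^{-n}\le(|\eta_n|/r_K)^K$, this gives

$$|F_n-\Phi_K(\eta_n)|\le Ce^{-|W|/6}(|\eta_n|/r_K)^K .$$

Lemma 3.4 with $\delta=1/24$ proves regularity. The Taylor coefficients of $\Theta_K$ are polynomials in $W$, and $\Theta_K(0)=W$ and $\alpha(0)=1$. This gives the statements about $[F]_k$. ∎

### 3.4. Verifying that P holds

First let $f=\prod_\mu\phi_\mu(x_\mu)$ and $g=\prod_\mu\psi_\mu(x_\mu)$ be products of Legendre polynomials of degree less than $L$. If some pair $\phi_\mu,\psi_\mu$ has opposite parities, then $(u,g)$, $(u_n,g)$, and $\int_{\mathcal R}fg$ all vanish by symmetry. We may therefore assume that the parities match.

Let $T_\mu(t)=\int\psi_\mu e^{-t\mathcal L}\phi_\mu$, where $\mathcal L=-d^2/dx^2$ with Dirichlet conditions. Define $T_{\mu,n}$ in the same way from the Galerkin operator on $V_n$ and the $L^2$ projection of $\phi_\mu$. Both functions are bounded by $2e^{-t}$. The continuous and discrete operators on $\Omega$ are Kronecker sums, so

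$$(u-u_n,g)=\int_0^\infty\Big(\prod_\mu T_\mu(t)-\prod_\mu T_{\mu,n}(t)\Big)dt. \tag{3.11}$$

We drop the index $\mu$ when discussing one factor. Let $\mathcal C$ consist of the rays $\arg\xi=\pm2\pi/3$, oriented upward, and put $W=\xi^{-1/2}\in\Sigma$. Inverting the Laplace transform gives

$$T(\tau/n^4)=\frac1{2\pi i}\int_{\mathcal C}e^{\tau\xi}\,G(n^2/W)\frac{d\xi}{\xi}, \tag{3.12}$$

and likewise for $T_n$ and $G_n$. Define

$$D_n(\tau)=\frac1{2\pi i}\int_{\mathcal C}e^{\tau\xi}F_n(W)\frac{d\xi}{\xi}.$$

**The factors are regular.** On $\mathcal C$ we have $|e^{\tau\xi}|=e^{-\tau/(2|W|^2)}$. By Lemma 3.5(b), $D_n(\tau)$ is regular with amplitude

$$C\int_0^\infty e^{-\tau/(2x^2)-x/8}\frac{dx}x\le C\tau^{-1/(2d)}e^{-c_0\tau^{1/3}} .$$

Here we used $\tau/(4x^2)+x/16\ge c_0\tau^{1/3}$, with $c_0>0$ absolute, and $e^{-\tau/(4x^2)}\le C(x^2/\tau)^{1/(2d)}$.

In (3.12), replace the part of $\mathcal C$ where $|W|>(\tau/\delta)^{1/3}$ by the arc $|W|=(\tau/\delta)^{1/3}$, $|\arg\xi|\le2\pi/3$. No pole is crossed, and the new contour does not depend on $n$. On the arc, $|e^{\tau\xi}|\le\exp(\delta^{2/3}\tau^{1/3})$. By Lemma 3.5(a), $T(\tau/n^4)$ is regular with amplitude

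$$C(1+\tau^{-1/(2d)})\exp(3\delta^{2/3}\tau^{1/3}).$$

We fix $\delta$ so that $3d\delta^{2/3}\le c_0/2$.

**The product is regular.** Consider

$$E_n=\eta_n^4\int_0^\infty\Big(\prod_\mu T_\mu(\tau/n^4)-\prod_\mu\big(T_\mu(\tau/n^4)-D_{\mu,n}(\tau)\big)\Big)d\tau. \tag{3.13}$$

After multiplying out, every term contains a factor $D_{\mu,n}$. The integrand is therefore regular with amplitude $C(1+\tau^{-1/2})e^{-c_0\tau^{1/3}/2}$. This is integrable, so $E$ is regular with amplitude $C$.

**The cutoff is negligible.** Suppose that $L\le\gamma n/2$. On the part of $\mathcal C$ where $F_n$ was set to zero, $|W|>\gamma n/2$, and so $|z|<2n/\gamma$. Lemma 3.3 gives

$$|T(t)-D_n(n^4t)-T_n(t)|\le Ce^{-cn}\int_0^{4n^2/\gamma^2}e^{-tx/2}dx\le\frac{Ce^{-cn}}{1+t}.$$

Comparing (3.11) and (3.13) one factor at a time, we obtain

$$|(u-u_n,g)-E_n|\le Ce^{-cn}\int_0^\infty(1+t)^{-d}dt\le Ce^{-cn}.$$

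For all $n$, both $(u-u_n,g)$ and $E_n$ are bounded by $C$. By the third rule in section 3.2, $(u-u_n,g)$ is regular with amplitude $C$ and has the same coefficients as $E$.

**General data.** Apply this result to each pair of terms in the Legendre series of $f$ and $g$, with $L=1+\max(|\mathbf i|,|\mathbf j|)$. For $K\ge1$,

$$K+L\le2K(1+|\mathbf i|/K)(1+|\mathbf j|/K).$$

The series for the coefficients and for the remainders therefore converge absolutely. Summing them proves (3.2), once we know that the coefficients of order less than 8 vanish.

### 3.5. Computing the leading coefficient

It suffices to treat products with matching parities. Put $I_\mu=\int\phi_\mu\psi_\mu$. By Lemma 3.5, the expansions of the factors begin

$$T_\mu(\tau/n^4)\sim I_\mu+\eta^2\mathsf a(\tau)+\cdots,\qquad D_{\mu,n}(\tau)\sim\eta^2\mathsf b(\tau)+\cdots.$$

The real functions $\mathsf a$ and $\mathsf b$ do not depend on $\mu$, and their Laplace transforms are

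$$\hat{\mathsf a}(\xi)=-2W^3,\qquad\hat{\mathsf b}(\xi)=\frac{4W^3}{e^W-1}.$$

Up to terms of order $\eta^5$, the integrand in (3.13) has the same expansion as

$$\sum_\mu D_{\mu,n}\prod_{\lambda\ne\mu}I_\lambda+\eta^4(2\mathsf a\mathsf b-\mathsf b^2)\sum_{\mu<\nu}\ \prod_{\lambda\ne\mu,\nu}I_\lambda .$$

The first sum contributes nothing, because for every $k$

$$\int_0^\infty[D]_k\,d\tau=-\frac1{2\pi i}\int_{\mathcal C}[F]_k\frac{d\xi}{\xi^2}=0 .$$

The last equality is Cauchy's theorem: $[F]_k$ is analytic to the right of $\mathcal C$ and is $\mathcal O(e^{-|W|/8})$ there. Hence $c_0=\dots=c_7=0$.

Each pair $\mu<\nu$ corresponds to four faces of $\mathcal R$, so the second sum equals $\frac14\int_{\mathcal R}fg$. Thus

$$c_8=\frac\kappa4\int_{\mathcal R}fg,\qquad\kappa=\int_0^\infty\mathsf b\,(2\mathsf a-\mathsf b)\,d\tau=\frac1{2\pi i}\int_{\mathcal C}\hat{\mathsf b}(\xi)\,(2\hat{\mathsf a}-\hat{\mathsf b})(-\xi)\,d\xi .$$

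The last integrand is $\mathcal O(|\xi|^{-2})$ at infinity and vanishes rapidly at $0$, so we may rotate $\mathcal C$ onto the imaginary axis. Since $\hat{\mathsf a}-\hat{\mathsf b}=-2W^3\coth(W/2)$, the substitution $y=x^{-2}$ gives

$$\kappa=\frac1\pi\int_0^\infty\big(|\hat{\mathsf a}|^2-|\hat{\mathsf a}-\hat{\mathsf b}|^2\big)(iy)\,dy=\frac8\pi\int_0^\infty x^3\Big(1-\big|\coth(\tfrac12xe^{i\pi/4})\big|^2\Big)dx .$$

Insert $\coth(W/2)=\sum_{j\in\mathbb Z}e^{-|j|W}$ and integrate term by term, which is justified by absolute convergence. The term $(j,k)\ne(0,0)$ contributes $6(|j|-i|k|)^{-4}$ to the last integral. Taking real parts, we find

$$\kappa=\frac{48}\pi\sum_{(j,k)\ne(0,0)}\frac1{(j+ik)^4}=\frac{48}\pi\cdot\frac{\Gamma(1/4)^8}{960\pi^2}=\frac{\Gamma(1/4)^8}{20\pi^3}.$$

The value of the lattice sum is classical [11]. This proves (1.3). Finally, (3.3) follows from $\|\nabla(u-u_n)\|^2=(u-u_n,f)$, and the proof of Theorem 3.1 is complete. ∎

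For example, take $f=g=1$ on the square, where $(u,1)\approx0.56230806$. For $n=3,5,7$, the values of $(u_n,1)$ are $5/9$, $253/450$, and approximately $0.56230193$. The errors multiplied by $(n(n+1))^4$ are about $140.0$, $69.5$, and $60.3$. By Theorem 3.1, this sequence tends to $\kappa\approx48.15$.

## 4. Extrapolated spectral Poisson solvers

Theorem 3.1 controls integrals of the error. To recover point values we use a localized reproducing kernel, an idea that goes back to Gottlieb and Tadmor [8]. Kernels of the following kind were used by Mhaskar [14]:

$$k_K(s,t)=\Big(1-\frac{(s-t)^2}4\Big)^K\sum_{j=0}^{3K}(j+\tfrac12)P_j(s)P_j(t).$$

For $x\in\overline\Omega$, set $g_x(y)=\prod_\mu k_K(x_\mu,y_\mu)$ and $(\mathcal S_Kv)(x)=(v,g_x)$. The filtered function $\mathcal S_Kv$ is a polynomial of degree at most $5K$ in each variable.

**Lemma 4.1.** *Let $f$ be analytic on $\overline\Omega$ and let $Z\subset\overline\Omega\setminus\mathcal R$ be compact. Then $\max_Z|u-\mathcal S_Ku|\le Ce^{-cK}$, with $C,c>0$ independent of $K$.*

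*Proof.* The solution is bounded by the maximum principle, and it is analytic in $\Omega$ and up to the open faces [15]. By compactness there is $\rho\in(0,1)$ such that, for each $x\in Z$, it extends holomorphically to the polydisk of radius $2\rho$ about $x$, with a uniform bound.

Let $p$ be its Taylor polynomial at $x$ of total degree $l\le K$. Cauchy's estimates give $|u-p|\le C2^{-l}$ for $\|y-x\|_\infty\le\rho$, and $|u-p|\le C(l+1)\rho^{-l}$ on $\Omega$. The Legendre kernel reproduces polynomials of degree at most $3K$, so $\mathcal S_Kp=p$. Moreover, $|k_K(s,t)|\le8K^2e^{-K(s-t)^2/4}$. Hence

$$|\mathcal S_Ku(x)-u(x)|=|(u-p,g_x)|\le CK^{2d+1}\big(2^{-l}+\rho^{-l}e^{-K\rho^2/4}\big).$$

Take $l=\lfloor c'K\rfloor$ with $c'>0$ small. ∎

**Theorem 4.2.** *Let $f$ and $g$ be analytic on $\overline\Omega$, and let both satisfy (3.1) with the same $\beta$. Let $Z\subset\overline\Omega\setminus\mathcal R$ be compact. There are $\sigma_0$ and $\theta_0>0$, depending only on $d$ and $\beta$, for which the following hold with $C,c>0$ independent of $N$.*

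*(a) Fix an even integer $\sigma\ge\sigma_0$. For $N=\sigma K$, the combination (1.2) satisfies*

$$|(u-U_N,g)|+\max_Z|u-\mathcal S_KU_N|\le Ce^{-cN}.$$

*(b) Fix $0<\theta\le\theta_0$. For $K=\lfloor\theta\sqrt N\rfloor\ge1$, let $\tilde U_N=\sum_j\tilde\omega_ju_{n_j}$, with the degrees and weights of Theorem 2.2. Then*

$$|(u-\tilde U_N,g)|+\max_Z|u-\mathcal S_K\tilde U_N|\le Ce^{-c\sqrt N}.$$

*Proof.* The polynomial $g_x$ has at most $(5K+1)^d$ Legendre coefficients, each of size at most $CK^{3d}$. Since $(1+|\mathbf i|/K)^K\le6^K$ for these indices, $M_K(g_x)\le C7^K$ uniformly in $x$.

By Theorem 3.1 and (3.1), the sequences $(u-u_n,g)$ and $(u-u_n,g_x)$ satisfy P with $\Lambda=\Lambda_d$ and $A=C(7/\beta^2)^K$. Theorems 2.1 and 2.2 bound their extrapolated values by

$$C\Big(\frac{14e\Lambda_d}{\beta^2\sigma}\Big)^K\qquad\text{and}\qquad C\Big(\frac{1400\Lambda_d\theta^2}{\beta^2}\Big)^K,$$

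respectively. Choose $\sigma_0\ge4$ and $\theta_0$ so that both bases are at most $1/2$ and $12(100\theta_0)^2\le1$. Since the weights sum to $1$, this proves the bounds for $g$. For point values, write

$$u(x)-\mathcal S_KU_N(x)=(u-\mathcal S_Ku)(x)+(u-U_N,g_x)$$

and apply Lemma 4.1. The same argument applies to $\tilde U_N$. ∎

Table 1 summarizes the two solvers. On the square, the ADI solves for $\tilde U_N$ cost $\mathcal O(N^2\log N\log(1/\epsilon))$ operations in total, which is the order of a single solve. Errors in the individual solves are at most doubled in $\tilde U_N$. For $U_N$ they may be amplified by up to $(2e)^K$, so each solve should be carried out to $\mathcal O(K)$ extra digits.

**Table 1.** *Approximations built from degrees less than $N$, under the hypotheses of Theorem 4.2.*

| Approximation | Unknowns in all solves | Absolute sum of weights | Error in $(u,g)$ |
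|---|---|---|---|
| $u_N$ | $<N^d$ | $1$ | $c_8N^{-8}+\mathcal O(N^{-9})$ |
| $\tilde U_N$ | $<4N^d$ | $\le2$ | $\mathcal O(e^{-c\sqrt N})$ |
| $U_N$ | $<N^{d+1}/\sigma$ | $\le(2e)^{N/\sigma}$ | $\mathcal O(e^{-cN})$ |

If $f$ and $g$ are only smooth, Theorems 2.1 and 3.1 still give $(u-U_N,g)=\mathcal O(N^{-K})$ for each fixed $K$, as the even integer $\sigma$ tends to infinity.

The last two rows of Table 1 resemble the tradeoff between accuracy and stability for approximation from equispaced samples [17]. We do not prove that the tradeoff is forced here. We have also not estimated $\Lambda_d$ or timed the solvers, so the degree at which extrapolation becomes worthwhile in practice remains to be determined.

## 5. Other boxes and boundary data

### 5.1. Rectangles and boxes

On $\prod_\mu(-\ell_\mu,\ell_\mu)$, each factor $T_\mu(t)$ in (3.11) becomes $\ell_\mu T_\mu(t/\ell_\mu^2)$, and likewise for $T_{\mu,n}$. The proofs of (3.2) and Theorem 4.2 are otherwise unchanged, with constants that also depend on the side lengths. On a rectangle, the two hyperbolic cotangents in section 3.5 have their arguments divided by $\ell_1$ and $\ell_2$, and the prefactors cancel. The same calculation then gives

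$$c_8=\frac{12}{\pi}\sum_{(j,k)\ne(0,0)}\Big(\frac j{\ell_1}+\frac{ik}{\ell_2}\Big)^{-4}\ \sum_{x\in\mathcal R}f(x)g(x).$$

The leading error thus depends on the shape of the rectangle through an Eisenstein series of weight four.

### 5.2. Nonzero Dirichlet data

Suppose that the boundary data are the trace of a known function $u_{\mathrm{bc}}$ that is analytic on $\overline\Omega$. As in [6, §6.1], one solves for $u-u_{\mathrm{bc}}$ with the right-hand side $f+\Delta u_{\mathrm{bc}}$. This is analytic when $f$ is, so Theorem 4.2 applies. Neumann and Robin conditions, and the cylinder solver of [6], are not covered by our results.

## Appendix A. Bounding the resolvent error at low frequencies

*Proof of Lemma 3.3.* The exact solution $v$ is entire, and

$$v(x)=\frac{\sinh z(1-x)}{z\sinh2z}\int_{-1}^x\sinh z(1+y)\,\phi(y)\,dy+\frac{\sinh z(1+x)}{z\sinh2z}\int_x^1\sinh z(1-y)\,\phi(y)\,dy .$$

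Let $x$ lie in the filled Bernstein ellipse with semiaxes $\cosh s$ and $\sinh s$, where $0<s\le1$, and integrate along straight segments. On this ellipse $|\phi|\le e^{sL}$. Since $\operatorname{Re}z\ge|z|/2$,

$$|\operatorname{Re}zx|\le\sqrt{(\operatorname{Re}z)^2+|z|^2\sinh^2s}\le\operatorname{Re}z+|z|\sinh^2s .$$

It follows that

$$|\operatorname{Re}z(1-x)|+|\operatorname{Re}z(1+x)|=2\max(\operatorname{Re}z,|\operatorname{Re}zx|)\le2\operatorname{Re}z+2|z|\sinh^2s .$$

We also have $|\sinh\zeta|\le\min(1,|\zeta|)e^{|\operatorname{Re}\zeta|}$ for all $\zeta$, and $|\sinh2z|\ge c\min(1,|z|)e^{2\operatorname{Re}z}$ for $z\in\Sigma$. Therefore

$$|v(x)|\le C\exp(2|z|\sinh^2s+sL).$$

Choose $s$, depending only on $M$, so that $2M\sinh^2s\le s/4$. Then $|v|\le Ce^{sn/2}$ on the ellipse.

Truncate the Chebyshev series of $v$ after degree $n-1$, and subtract the linear interpolant of the truncation at $\pm1$. This gives $\chi\in V_n$ with $\|v-\chi\|_{H^1}\le Cn^2e^{-sn/2}$. By (3.4), Céa's lemma, and Poincaré's inequality,

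$$\|v-v_n\|_{L^2}\le C(1+|z|)\|v-\chi\|_{H^1}\le Cn^3e^{-sn/2}.$$

The lemma follows because $G-G_n=z^2\int(v-v_n)\psi$. ∎
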